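# Monadic Dependence and the Convergence of First-Order Theory Patching

Claude

*Autonomous unpublished manuscript*

## Abstract

In theory patching, only designated components of a logical domain theory may be revised. We ask how many random examples a polynomial-time learner needs in order to predict as well as the best patch of a fixed non-recursive first-order theory. The learner may output any classifier. Suppose that the root predicate has arity $k\ge2$, the facts concern $n$ individuals, and the revisable clauses and predicates are unary. Then $O(n)$ examples suffice in unlimited time, and $O(n^k)$ suffice by memorization.

We prove that if the facts come from a *monadically dependent* class, then for every $\gamma>0$, $O(n^{k/2+\gamma})$ examples suffice in polynomial time. This holds for every such theory and every distribution of labeled examples. On every other hereditary class, some such theory requires $\Omega(n^k)$ examples for infinitely many $n$, assuming constant-depth pseudorandom generators of quadratic stretch. With noisy labels, the exponent $k/2$ is optimal under the noisy XOR assumption. The main ingredient is an unconditional structure theorem: on a monadically dependent class, every first-order definable relation, of any arity, is a linear combination of Cartesian products with total weight $n^{o(1)}$.

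## 1. Introduction

A domain theory often consists of trusted rules together with a few predicates whose definitions are in doubt. Argamon-Engelson and Koppel (1998) formalized the repair of such a theory as *theory patching*, and studied when a patch consistent with given examples can be found quickly. They observed that the freedom of revision which makes a patch easy to find can also destroy generalization. They left open which conditions make patching converge to a target theory.

For first-order theories this is a question about rates. There are $n^k$ possible examples for a $k$-ary concept on $n$ individuals, so any learner can converge by seeing most of them. When the doubtful predicates are unary, a patch has only $O(n)$ bits, and far fewer examples determine its behavior. But these bits reach the root through arbitrary negations and quantifiers, and finding them is NP-hard. We want to know how much of the saving survives in polynomial time.

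We determine the exponent of this rate, in the worst case over theories, for every hereditary class of fact bases over every finite relational vocabulary. Under two standard hardness assumptions, and allowing noisy labels, it takes just two values. It is $k/2$ when the class is *monadically dependent*, and $k$ otherwise. For instance, if the facts form a planar graph, a tree order or a linear order, then about the square root of the example space suffices for every theory with unary open components. If they form two arbitrary linear orders, then for some such theory nothing beats memorization. The upper bound needs no assumption. The learner returns a classifier rather than a patch, which is unavoidable unless NP = RP.

Earlier analyses of theory revision bound the sample size by the syntactic distance to the target (Mooney, 1995), or show that good revisions are hard to find (Greiner, 1999). Work on learning first-order concepts over a background structure (Grohe & Turán, 2004; van Bergerem, Grohe, & Ritzert, 2022) takes the unknown to be a formula and a bounded number of individuals. Here the unknowns are whole predicates. Gaps between statistical and computational sample size are known for particular problems, including sparse halfspaces (Daniely, Linial, & Shalev-Shwartz, 2013) and tensor completion (Barak & Moitra, 2016).

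Monadic dependence comes from model theory (Baldwin & Shelah, 1985), and is central to the study of first-order model checking (Dreier, Mählmann, & Toruńczyk, 2024, 2026). The result closest to our structure theorem is due to Dreier, Mählmann, McCarty, Pilipczuk, and Toruńczyk (2026). They show that monadically dependent graphs have almost linear neighborhood complexity. By a theorem of Welzl (1988), the vertices can then be ordered so that every neighborhood consists of $n^{o(1)}$ intervals, which implies our structure theorem for binary relations. That argument cannot simply be iterated, because the order need not be definable. We reach all arities by an induction that removes one variable at a time using only definable relations.

Section 2 defines the problem and states the dichotomy. Section 3 proves the hardness results. Section 4 reduces convergence to the structure theorem and then proves that theorem.

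## 2. Convergence of First-Order Theory Patching

### 2.1 Defining the problem

#### 2.1.1 Theories and facts

Fix a finite vocabulary of fact predicates. A **fact base** is a structure for this vocabulary on a finite set $V$ of individuals. Throughout, $n=|V|\ge2$. A class of fact bases is **hereditary** if it is closed under isomorphism and induced substructures.

A **theory** $\Gamma$ is a non-recursive, function-free set of clauses with a root predicate $R(x_1,\dots,x_k)$. Bodies may use negation as failure and equality. Variables range over $V$, and a variable that occurs only in a body is existentially quantified. An **example** is a tuple in $V^k$, and its **label** is $+1$ (covered) or $-1$.

#### 2.1.2 Revisions

A **patchable theory** $\langle\Gamma,\Omega\rangle$ specifies a set $\Omega$ of **open** components. We use the locally unrestricted revisions of Argamon-Engelson and Koppel. An open literal may be deleted. An open clause may be disabled on any set of instantiations of its head. An open predicate may be made true on any set of instantiations. The resulting theories are called **obtainable**.

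**Definition 1** *A patchable theory is **monadic** if its open predicates, and the heads of its open clauses, have arity at most one.*

> **Example.** Let the facts give the relation Above in an organization chart, and consider the theory
>
> Shared$(x,y)$ ← Above$(w,x)$ ∧ Above$(w,y)$ ∧ HoldsBudget$(w)$
>
> Panel$(x,y,z)$ ← ¬Shared$(x,y)$ ∧ ¬Shared$(y,z)$ ∧ ¬Shared$(x,z)$
>
> If only HoldsBudget is open, the theory is monadic. The learner sees which triples are acceptable panels, but never sees who holds a budget.

A **coloring** of a fact base is an expansion by finitely many unary predicates, called colors. A **formula** is a first-order formula that may mention colors. We identify it with the $\{0,1\}$-valued function that it defines.

For a monadic theory, the obtainable root relations are those defined by one formula under all colorings. Indeed, disabling a clause conjoins $\neg S(x)$, revising a predicate disjoins $S(x)$, and a yes-or-no choice can be read from $\exists z\,S(z)$.

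Conversely, every formula yields a monadic theory that can obtain all the relations it defines. Use one predicate per subformula, and one initially empty open predicate per occurrence of a color. Each open component of this theory lies under a definite number of negations, so the theory is parity-definite in the sense of Argamon-Engelson and Koppel. We may therefore work with formulas throughout.

#### 2.1.3 Convergence

**Definition 2** *The **convergence problem** for a fixed patchable theory over a class $\mathcal C$ is:*

**Given:** *a fact base in $\mathcal C$, a number $\varepsilon\in(0,1)$, and independent labeled examples from an unknown distribution on $V^k\times\{\pm1\}$,*

**Find:** *a table $h:V^k\to\{\pm1\}$ whose expected error exceeds the least error of an obtainable theory by at most $\varepsilon$.*

The expectation is over the sample and the learner's random choices. A learner is **efficient** if it runs in time polynomial in $n$ and $1/\varepsilon$.

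For a monadic theory, exhaustive search over the $2^{O(n)}$ patches needs $O(n/\varepsilon^2)$ examples. Memorization is efficient and needs $O(n^k/\varepsilon^2)$.

We cannot require $h$ to be obtainable. Even without facts, a monadic theory can say that $x$ and $y$ lie in different parts of an unknown three-part partition. Fitting positive examples is then graph 3-coloring, so an efficient learner that always returned an obtainable theory would give NP = RP (cf. Pitt & Valiant, 1988).

### 2.2 The dichotomy

**Definition 3** *A class $\mathcal C$ is **monadically dependent** if, for every formula $\varphi(\bar x;\bar y)$, the families $\{\varphi(\bar a;\cdot):\bar a\in V^{|\bar x|}\}$ have bounded VC-dimension over all colorings of members of $\mathcal C$.*

Examples include all nowhere dense graph classes (Adler & Adler, 2014), such as the planar graphs and graphs of bounded degree. Dense examples include linear orders, tree orders and classes of bounded twin-width.

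The lower bounds use two assumptions, both against polynomial-size circuits.

**Assumption X (noisy XOR).** Fix $k\ge3$ and $\gamma>0$, and let $s\in\{\pm1\}^n$ be uniform. Draw $\lfloor n^{k/2-\gamma}\rfloor$ uniform tuples $(i_1,\dots,i_k)$. Label each by $s_{i_1}\cdots s_{i_k}$, negated independently with probability $1/10$. Such a sample can be distinguished from one with uniform labels only with advantage $o(1)$.

**Assumption P (shallow generators).** There is a pseudorandom generator from $s$ bits to $s^2$ bits, with negligible distinguishing advantage, computed by constant-depth polynomial-size circuits of AND, OR and NOT gates.

Assumption X is the usual quantitative form of hypotheses of Feige (2002) and Alekhnovich (2003); see also Barak and Moitra (2016). Assumption P follows by composition from any generator of constant locality and polynomial stretch. Such generators are conjectured to arise from the construction of Goldreich (2000).

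**Theorem 1 (Dichotomy)** *Let $k\ge2$, and let $\mathcal C$ be a hereditary class with arbitrarily large members. Consider theories whose root has arity $k$.*

*(a) If $\mathcal C$ is monadically dependent, then for every monadic theory and every $\gamma>0$, an efficient learner solves the convergence problem with $O(n^{k/2+\gamma}/\varepsilon^4)$ examples.*

*(b) Under Assumption X, there is a monadic theory for which no efficient learner achieves $\varepsilon=1/4$ with $O(n^{k/2-\gamma})$ examples, for any $\gamma>0$.*

*(c) Under Assumption P, if $\mathcal C$ is not monadically dependent, there is a monadic theory for which every efficient learner achieving $\varepsilon=1/4$ needs $\Omega(n^k)$ examples for infinitely many $n$. This holds even if all labels come from an obtainable theory and the learner may also choose examples to be labeled. If binary open predicates are allowed, the same bound holds whether or not $\mathcal C$ is monadically dependent.*

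Part (a) does not use heredity. The hard theories in (b) and (c) can be taken parity-definite.

## 3. Hardness

### 3.1 A bound for every class

**Proof of Theorem 1(b).** By heredity, $\mathcal C$ has a member of every size.

For $k=2$, use the formula $S(x_1)$, a uniformly random set $S$, and uniform examples. After at most $n/4$ examples, the expected error is at least $3/8$.

For $k\ge3$, use $S(x_1)\oplus\dots\oplus S(x_k)$, with even parity labeled $+1$. Run the learner on part of the sample in Assumption X, and test its table on one further example. With noisy XOR labels it errs with probability at most $1/10+1/4$. With uniform labels it errs with probability $1/2$. A learner using $O(n^{k/2-\gamma})$ examples therefore contradicts the assumption for $\gamma/2$. □

### 3.2 Finding a grid

For part (c) we need a definable grid that occupies a constant fraction of a fact base. For graphs, one can be read from the patterns of Dreier et al. (2024). Braunfeld and Laskowski (2022, Section 5) give a closely related encoding for general vocabularies. We derive the form we need from their existential characterization of monadic dependence.

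**Lemma 1** *Let $\mathcal C$ be hereditary and not monadically dependent. There are formulas $\mathrm{Row}$ and $\mathrm{Col}$ and a constant $C$ with the following property. For every $g$, some coloring of a member of $\mathcal C$ of size at most $Cg^2$ contains distinct individuals $c_{ij}$, $i,j\in[g]$, such that*
$$\mathrm{Row}(c_{ij},c_{i'j'})\iff i=i',\qquad \mathrm{Col}(c_{ij},c_{i'j'})\iff j=j'.$$

**Proof.** By compactness, the universal theory of $\mathcal C$ is not monadically NIP. Theorem 3.17 of Braunfeld and Laskowski (2022) then gives a model of that theory, an *existential* formula $\varphi(\bar x,\bar y,z)$ with parameters, tuples $\bar d_s$ for $s\in\mathbb Q$, and elements $c_{st}$ for $s<t$, such that:

- $\varphi(\bar d_s,\bar d_t,c_{st})$ holds;
- $\varphi(\bar d_u,\bar d_t,c_{st})$ fails for $u<s$;
- $\varphi(\bar d_s,\bar d_v,c_{st})$ fails for $v>t$.

All finite substructures of this model lie in $\mathcal C$.

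*Step 1: a homogeneous array.* For $s<0<t$, form a tuple listing the parameters, $\bar d_s$, $\bar d_t$, $c_{st}$, and witnesses for the quantifiers of $\varphi$. Apply the product Ramsey theorem and compactness to this array of tuples. We obtain an array indexed by $(i,j)\in\mathbb R^2$ in which the quantifier-free type of a finite subarray depends only on its numbers of rows and columns. Each finite subarray is isomorphic to a subarray of the original, with rows and columns in the same order.

Let $M$ be the structure consisting of the entries of the new array. Its finite substructures lie in $\mathcal C$, and every pair of order automorphisms of $\mathbb R$ induces an automorphism of $M$. Since $\varphi$ is existential and we retained its witnesses, $M$ contains $\bar a_i,\bar b_j,c_{ij}$ with
$$\varphi(\bar a_i,\bar b_j,c_{ij}),\qquad \neg\varphi(\bar a_{i'},\bar b_j,c_{ij})\ \ (i'<i),\qquad \neg\varphi(\bar a_i,\bar b_{j'},c_{ij})\ \ (j'>j).\tag{1}$$

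The $c_{ij}$ are distinct. For if $c_{ij}=c_{i'j'}$ with $i\ne i'$, homogeneity gives $c_{i'j'}=c_{i''j'}$ for $i''$ near $i'$, contrary to (1). The case $j\ne j'$ is similar. Each coordinate of $\bar a_i$ or $\bar b_j$ is either constant or injective in its index. We treat the constant ones as parameters.

Allow as a color the set of values of any one coordinate of the array over $I\times J$, where each of $I,J$ is a point or an open interval. The finite endpoints used by a formula are its *critical* row and column indices. The formula is preserved by all pairs of order automorphisms that fix these indices. A *window* is a product of two bounded open intervals.

*Step 2: linked slots.* Each free variable of $\varphi$ ranges over the values of its own coordinate of the array. A value of a variable in $\bar x$ is specified by a row index, a value of one in $\bar y$ by a column index, and a value of $z$ by one of each. Call these positions *slots*.

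Two distinct row slots are *linked* if equality of their indices is definable on a window, as a relation between their two variables. Define linked column slots likewise, and regard each slot as linked to itself. By symmetry the choice of window is immaterial, so linkage is an equivalence relation.

For a set $S$ of the variables, identify assignments with real vectors indexed by the slots of $S$. Let $L_S$ be the subspace on which linked slots agree.

*Claim.* Let $\psi$ have free variables $S$. In a window containing no critical index of $\psi$, the formula $\psi$ is constant on $L_S$.

We use induction on $|S|$, restricting everything to the window. Let $\Delta\subseteq L_S$ be the subspace on which all row slots agree and all column slots agree. By symmetry, $\psi$ is constant on $\Delta$.

At a point of $L_S\setminus\Delta$, connect two variables if they have the same row index or the same column index. Only $z$ has two slots, so each connected group has at most one index of each kind. Hence there are at least two groups. Linked slots lie in the same group. Choose small disjoint intervals around the distinct indices, and move the groups within them one at a time, naming the values of the other variables by colors. By induction, no such move within $L_S$ changes $\psi$. Thus $\psi$ is locally constant on $L_S\setminus\Delta$.

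Suppose that $\psi$ is not constant on $L_S$. Then $\Delta\ne L_S$, so $S$ has unlinked slots $u,v$ of the same kind. Note that $L_S$ is definable.

- If $\Delta$ has codimension at least two, then $L_S\setminus\Delta$ is connected. So $\psi$ or $\neg\psi$ defines $\Delta$ in $L_S$. Projecting onto the variables of $u$ and $v$ defines $u=v$.
- If $\Delta$ has codimension one, then $\psi$ is a nonconstant function of the sign of $u-v$. Projection and negation define one of $u=v$, $u<v$ and $v<u$. The relation $u<v$ also defines equality: $u'<u$ means $\exists v'\,(u'<v'\wedge\neg\,u<v')$, and $u\le v$ means that every $u'<u$ satisfies $u'<v$. The case $v<u$ is symmetric.

In both cases $u$ and $v$ are linked, a contradiction. This proves the claim.

Apply the claim to $\varphi$. If the row slot of $z$ were linked to no other slot, the first two assignments in (1) would both lie in $L_S$, which is impossible. So it is linked to a slot of $\bar x$, and composing this link with its inverse defines Row on a window. The third assignment in (1) gives Col in the same way.

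*Step 3: a small finite substructure.* Put Row and Col in prenex form with at most $q$ quantifiers. Let $I_0$ consist of their critical row indices and $g$ row indices in the window. Obtain $I_{t+1}$ from $I_t$ by adding one point in every gap, including the two unbounded gaps. Define $J_t$ likewise, and let $W_t$ be the set of array entries over $I_t\times J_t$.

Any element of $M$ can be moved into $W_{t+1}$ by an automorphism that fixes $W_t$ pointwise and preserves the colors in use. Hence, for arguments in $W_0$, restricting the $t$-th quantifier to $W_t$ for every $t$ leaves both formulas unchanged. The restricted formulas can be evaluated in the substructure on $W_q$, with the sets $W_t$ as further colors. That substructure lies in $\mathcal C$ and has size $O(g^2)$. □

### 3.3 A pseudorandom theory

We now evaluate the tree construction of Goldreich, Goldwasser, and Micali (1986) inside the grid. Shallow generators were used against learners by Kharitonov (1993) and by Daniely and Vardi (2021).

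**Proof of Theorem 1(c).** Let the generator in Assumption P have at most $s^r$ gates, where $r\ge2$. Write its output as $s$ blocks $G_1,\dots,G_s$ of $s$ bits each. Take the grid of Lemma 1 with $g=s^r$. If binary open predicates are allowed, take instead any member of $\mathcal C$ of size $g^2$, and let Row and Col be open.

Color the set of cells and the diagonal, and identify $i\in[g]$ with $c_{ii}$. The two coordinates of a cell are then definable, so one color can store any binary relation on $[g]$. A bounded number of colors store:

- the $r$ base-$s$ digit functions on $[g]$;
- the wires, gate types and input positions of the generator;
- the map sending an element with first two digits $i,p$ to the gate for bit $p$ of $G_i$;
- a seed $w\in\{0,1\}^s$.

The depth is bounded. So from a formula defining an input string we obtain, independently of $s$, a formula defining its image under $G_i$, with $i$ as a free variable.

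A $k$-tuple of cells is a string of $t=2rk$ digits $i_1,\dots,i_t$. Nesting the construction $t$ times gives one formula whose value on this tuple is the first bit of
$$G_{i_t}(\cdots G_{i_1}(w)\cdots).$$
Make the formula false on all other tuples. For uniform $w$, its table of $g^{2k}$ values on cells is pseudorandom, by a hybrid argument over the at most $s^t$ applications of the generator.

Suppose that, for infinitely many $s$, an efficient learner achieves $\varepsilon=1/4$ on this fact base after seeing at most $g^{2k}/4$ labels. Given a table, simulate the learner on uniform tuples of cells, within its bounds on time and labels. Then test it on a fresh tuple. It errs with probability at most $1/4$ on the pseudorandom table, and at least $3/8$ on a uniform table. This contradicts Assumption P. Since $n\le Cg^2$, we have $g^{2k}/4=\Omega(n^k)$. □

## 4. Tractability

**Definition 4** *The **projective norm** $\|F\|$ of a function $F:V_1\times\dots\times V_k\to\mathbb R$ is the minimum of $\sum_i|\alpha_i|$ over all representations*
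$$F(x_1,\dots,x_k)=\sum_i\alpha_i\,f_{i1}(x_1)\cdots f_{ik}(x_k),\qquad f_{ij}:V_j\to[-1,1].$$

Up to a factor $2^k$, this is the least total weight of a representation of $F$ by indicators of Cartesian products. It does not increase when a map is substituted into one argument, or when $F$ is multiplied by a $[-1,1]$-valued function of a new variable.

**Theorem 2 (Structure)** *Let $\mathcal C$ be monadically dependent. For every formula $\varphi(x_1,\dots,x_k)$ and every $\gamma>0$, there is a constant $C$ such that $\|\varphi\|\le Cn^\gamma$ in every coloring of every member of $\mathcal C$.*

We first show that this theorem implies Theorem 1(a).

### 4.1 Reducing convergence to the projective norm

**Theorem 3** *Fix $k\ge2$. There is a polynomial-time algorithm which, given $K\ge1$, $\varepsilon$, and $O((K/\varepsilon)^4n^{k/2}\sqrt{\log n})$ examples from any distribution, has expected error at most $\varepsilon$ above that of every $F:V^k\to\{\pm1\}$ with $\|F\|\le K$.*

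For $k=2$ this is max-norm learning (Srebro & Shraibman, 2005). The general proof adapts known techniques. It follows the approach of Barak and Moitra (2016) to uniformly sampled tensors, and handles arbitrary samples by methods from semirandom refutation (Abascal, Guruswami, & Kothari, 2021; Hsieh, Kothari, & Mohanty, 2023).

Write an example as $(u,a,b)$ with $a,b\in V^{\lfloor k/2\rfloor}$. Here $u\in V$ if $k$ is odd, and $u$ is a dummy value otherwise. Let $N=n^{\lfloor k/2\rfloor}$, and let $n_0\in\{1,n\}$ be the number of values of $u$. Thus $N\sqrt{n_0}=n^{k/2}$.

Let $\mathcal T$ be the set of functions $T$ for which there are unit vectors $z_u,x_a,y_b,v_{ua},v'_{ub},w_{ab}$ satisfying
$$T(u,a,b)=\langle z_u,w_{ab}\rangle=\langle v_{ua},y_b\rangle=\langle v'_{ub},x_a\rangle,\qquad \langle w_{ab},w_{a'b'}\rangle=\langle w_{ab'},w_{a'b}\rangle.$$
These are linear constraints on a Gram matrix, so $\mathcal T$ is convex. One-dimensional vectors show that it contains all products of unary sign functions. Hence it contains the unit ball of the projective norm.

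**Lemma 2** *For any examples $e_1,\dots,e_m$ and independent uniform signs $\sigma_i$,*
$$\mathbb E\sup_{T\in\mathcal T}\frac1m\sum_i\sigma_iT(e_i)=O\!\left(\Big(\frac{n^{k/2}\sqrt{\log n}}{m}\Big)^{1/4}\right).$$

**Proof.** Write $e_i=(u_i,a_i,b_i)$. Put $\rho=m/n^{k/2}$, $L=\ln(2N^2)$ and $\tau=(\rho/\sqrt L)^{1/2}$. We must bound the expected supremum of the sum by $O(m/\sqrt\tau)$. Since $|T|\le1$, we may assume $\tau\ge1$. Then $N,n_0\le m/\rho\le m/\tau$.

First take the indices whose pair $(u_i,a_i)$ occurs more than $\tau$ times. Their contribution is $\sum\sigma_i\langle v_{u_ia_i},y_{b_i}\rangle$, a bilinear form in at most $m/\tau+N\le2m/\tau$ unit vectors. By Grothendieck's inequality, replacing these vectors by signs changes the supremum by at most a constant factor. The maximum of $2^{2m/\tau}$ random signed sums of length at most $m$ has expectation $O(m/\sqrt\tau)$. Treat in the same way the remaining indices whose pair $(u_i,b_i)$ occurs more than $\tau$ times.

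Split the other indices into at most $2n_0$ blocks, each with a common $u$ and size at most $\beta=\lceil m/n_0\rceil$. By Cauchy–Schwarz and the last constraint on $\mathcal T$, their contribution $S$ satisfies
$$S^2\le2n_0\sum_B\Big|\sum_{i\in B}\sigma_iw_{a_ib_i}\Big|^2\le2n_0(m+Q),\qquad Q=\sum_B\sum_{i\ne j\in B}\sigma_i\sigma_j\langle w_{a_ib_j},w_{a_jb_i}\rangle.$$

Let $M_B$ be the $N^2\times N^2$ matrix to which each ordered pair $i\ne j$ in $B$ adds $\sigma_i\sigma_j$ in position $((a_i,b_j),(a_j,b_i))$. These matrices are symmetric, independent and of mean zero. Let $d_B(r)$ count the pairs that contribute to row $r$. Then $d_B(r)\le\tau^2$ and $\sum_{B,r}d_B(r)\le m\beta$. Cauchy–Schwarz in each row gives $M_B^2\preceq\tau^2\operatorname{diag}(d_B)$.

Let $D$ be the diagonal matrix with entries $m\beta/N^2+\sum_Bd_B(r)$. Then $D\succeq\rho^2I$ and $\operatorname{tr}D\le2m\beta$. The matrices $Y_B=D^{-1/2}M_BD^{-1/2}$ therefore satisfy
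$$\|Y_B\|_{\rm op}\le\tau^2/\rho^2,\qquad \sum_BY_B^2\preceq(\tau^2/\rho^2)I.$$
The matrix Bernstein inequality (Tropp, 2015) bounds $\mathbb E\|\sum_BY_B\|_{\rm op}$ by $\sqrt{2vL}+RL/3$, where $R$ bounds each $\|Y_B\|_{\rm op}$ and $v=\|\sum_B\mathbb EY_B^2\|_{\rm op}$. Since $\tau^2L/\rho^2=1/\tau^2$, this is $O(1/\tau)$.

For every choice of unit vectors, $Q\le\|\sum_BY_B\|_{\rm op}\operatorname{tr}D$. As $n_0\beta\le2m$, we obtain $\mathbb E\sup S^2=O(m^2/\tau)$. □

**Proof of Theorem 3.** Given labeled examples $\langle e_i,l_i\rangle$, use the following algorithm.

**PREDICT**$(K,\varepsilon)$

1. Maximize $\frac1m\sum_il_iH(e_i)$, to within $\varepsilon$, over all $H\in K\mathcal T$ with values in $[-1,1]$;
2. For each $e\in V^k$, set $h(e)=+1$ with probability $(1+H(e))/2$, and $h(e)=-1$ otherwise;
3. Return $h$.

Step 1 is a bounded semidefinite program for which the identity Gram matrix is strictly feasible. It therefore takes polynomial time. Every $F$ in the statement is feasible, and the expected error of $h$ given $H$ is $(1-\mathbb E[lH(e)])/2$. By symmetrization, the expected excess error is at most $\varepsilon/2$ plus $K$ times the bound in Lemma 2. For the stated sample size this is at most $\varepsilon$. □

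**Proof of Theorem 1(a).** The obtainable classifiers have the form $2\varphi-1$ for one formula $\varphi$. By Theorem 2, their norms are at most some $K=O(n^{\gamma/5})$. Apply Theorem 3. □

### 4.2 Counting types

In this subsection and the next, $\mathcal C$ is monadically dependent. Constants and auxiliary formulas may depend on $\mathcal C$, the given formula and $\gamma$. They never depend on the fact base or its coloring.

For a formula $\varphi(x;\bar y)$ with $|\bar y|=\ell\ge1$, the **type** of an individual $x$ over $A\subseteq V$ is the restriction of $\varphi(x;\cdot)$ to $A^\ell$.

**Lemma 3** *For every $\gamma>0$, there are $O((|A|+1)^{1+\gamma})$ types over $A$.*

For $\ell=1$ this is the theorem of Dreier, Mählmann, McCarty, et al. (2026), and the note *Almost linear neighborhood complexity* (2026) derives it from uniform definability of types. We need arbitrary $\ell$, so we include a proof along these lines, without claiming the lemma as a contribution. Its first step follows Moran and Yehudayoff (2016), Eshel and Kaplan (2021), and Bays, Kaplan, and Simon (2021). Its second step is isolation, as in Valiant and Vazirani (1986).

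We use three known facts.

- For fixed $\epsilon$, a family of bounded VC-dimension has $\epsilon$-nets and $\epsilon$-approximations of bounded size under every distribution. Its dual family also has bounded VC-dimension.
- Every nonempty finite class of bounded VC-dimension has a member with a *teaching set* of bounded size, that is, a set of points on which no other member agrees with it everywhere (Chen, Cheng, & Tang, 2016).
- A graph class is *nowhere dense* if, for each $r$, it excludes the $r$-subdivision of some clique as a subgraph. In such a class, a nonempty vertex set $A$ has $O(|A|^{1+\gamma})$ distinct intersections with neighborhoods, for every $\gamma>0$ (Eickmeyer et al., 2017).

**Proof.** Assume $A\ne\emptyset$, and let $\mathcal H$ be the class of types over $A$.

*Step 1: short codes.* Fix $h\in\mathcal H$ and a distribution on $A^\ell$. Take a $\frac14$-net for the sets on which members of $\mathcal H$ disagree with $h$. Among the members that agree with $h$ on this net, choose one with a bounded teaching set. It disagrees with $h$ with probability at most $1/4$. Adding the net gives it a teaching set in $\mathcal H$ of some bounded size $s$.

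By the minimax theorem, some distribution on members with teaching sets of size at most $s$ disagrees with $h$ with probability at most $1/4$ at every point. A $\frac18$-approximation for the dual family shows that $h$ is the pointwise majority of a bounded number $q$ of these members.

Each such member is defined on $A^\ell$ by the formula "some $x'$ agrees with the labeled teaching set and satisfies $\varphi(x';\bar y)$". Pad the teaching sets to length $s$. Then $h$ is defined by one of $2^{qs}$ formulas $\psi(\bar y;\bar z)$, with $\bar z\in A^d$ and $d=qs\ell$.

Choose the formula $\psi$ used most often, and let $X$ contain one individual of each type that it defines. Then $|X|\ge2^{-qs}|\mathcal H|$. For $x\in X$, let $Z_x\subseteq A^d$ be the set of those $\bar z$ for which $\psi(\cdot;\bar z)$ defines the type of $x$. These sets are nonempty and pairwise disjoint. With $A$ and $X$ as colors, the relation $\bar z\in Z_x$ is definable.

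*Step 2: choosing codes definably.* Let $L=\lfloor\log_2|A|\rfloor+2$. Choose $U_1,\dots,U_d\subseteq A$ independently. For each, pick $j\in[L]$ uniformly and include every element independently with probability $p=2^{-j}$. For a nonempty $S\subseteq A$, some $j$ gives $1/4\le p|S|<1/2$. Hence $|S\cap U_i|=1$ with probability at least $1/(8L)$.

Successively, let $f_i(x)$ be the element $z\in U_i$ for which $(f_1(x),\dots,f_{i-1}(x),z)$ extends to a member of $Z_x$, provided that there is exactly one. For some choice of the $U_i$, all $d$ functions are defined on a set $X'\subseteq X$ with $|X'|\ge|X|/(8L)^d$. They are definable with the $U_i$ as colors, and $(f_1,\dots,f_d)$ is injective on $X'$.

*Step 3: sparsity.* Join each $x\in X'\setminus A$ to $f_1(x),\dots,f_d(x)$. One formula defines all subgraphs of all graphs obtained in this way, using $d$ more colors to say which edges each $x$ retains. These graphs form a nowhere dense class. Otherwise, for some $r$, the subgraphs would include the $r$-subdivision of every graph, and the formula "joined by a path of length $r+1$" would have unbounded VC-dimension.

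So the elements of $X'\setminus A$ have $O(|A|^{1+\gamma/2})$ distinct neighborhoods. Each neighborhood belongs to at most $d^d$ of them. Thus $|\mathcal H|=O(L^d|A|^{1+\gamma/2})=O(|A|^{1+\gamma})$. □

### 4.3 Bounding the projective norm

The proof of Theorem 2 rests on two further lemmas. The first halves the range of one variable, at the price of a sparse error relation that is still definable. The second removes a variable from a sparse relation.

**Lemma 4 (Halving)** *For every $\varphi(x;\bar y)$ and $\gamma>0$ there is a formula $\theta(x;\bar y)$ with the following property. In any colored member of $\mathcal C$, every $X\subseteq V$ with $|X|\ge2$ has a partition into at most $|X|/2$ classes such that, under suitable additional colors, for every $\bar y$:*

- *$\theta(\cdot;\bar y)$ is constant on each class, and*
- *$\theta(\cdot;\bar y)$ and $\varphi(\cdot;\bar y)$ differ on $O(n^\gamma)$ elements of $X$.*

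**Proof.** Let $\lambda=C_1n^\gamma$ for a large constant $C_1$. If $|X|\le\lambda$, use a single class and let a color switch $\theta$ to false. So assume $|X|>\lambda$.

For $A\subseteq V$, let $\mathcal P_A$ partition $X$ by type over $A$, and put
$$\Phi(A)=\sum_{P\in\mathcal P_A}|P|\log_2|P|.$$
Choose $A$ to minimize $\Phi(A)+\lambda|A|$. Comparison with the empty set gives $\lambda|A|\le|X|\log_2n$, so $|A|+1\le2|X|(\log_2n)/\lambda$. By Lemma 3,
$$|\mathcal P_A|=O\big((|A|+1)\,n^{\gamma/2}\big),$$
which is at most $|X|/2$ when $C_1$ is large enough. We use the partition $\mathcal P_A$.

Fix $\bar y$. The formula $\varphi(\cdot;\bar y)$ splits each class $P$ into two parts. Let $\mu_P\ge0$ be the size of the smaller part. This split lowers $|P|\log_2|P|$ by at least $\mu_P$, and further refinement can only lower it more. So adding the entries of $\bar y$ to $A$ lowers $\Phi$ by at least $\sum_P\mu_P$. By minimality,
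$$\sum_P\mu_P\le\ell\lambda\qquad\text{for every }\bar y.$$

In each class, choose a sequence of $q$ elements that is a $\frac14$-approximation for the sets $\varphi(\cdot;\bar y)$ under the uniform distribution on that class. Here $q$ is a constant. Let the $j$-th of $q$ new colors mark the $j$-th element chosen from every class.

Let $\theta(x;\bar y)$ say that more than half of the $q$ elements chosen from the class of $x$ satisfy $\varphi(\cdot;\bar y)$. This is one fixed formula, because membership in the same class is definable from the colors $A$ and $X$. It is constant on classes.

If $\mu_P<|P|/4$, then $\theta$ takes the majority value of $\varphi$ on $P$, and errs on $\mu_P$ elements. Otherwise it errs on at most $|P|\le4\mu_P$ elements. The total is at most $4\ell\lambda$. □

**Lemma 5 (Removing a variable)** *Let $E:V\times V^{k-1}\to\{0,1\}$, and suppose that for each $\bar y$ at most $\lambda$ elements $x$ satisfy $E(x,\bar y)$. For $U\subseteq V$, let*
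$$N_U(\bar y)=\neg\exists x\,\big(U(x)\wedge E(x,\bar y)\big).$$
*If $\|N_U\|\le K$ for every $U$, then $\|E\|\le2(\lambda+1)^2K$.*

**Proof.** Include each individual in $U$ independently with probability $p$, and put
$$F_p(x,\bar y)=\mathbb E_U\big[(p-U(x))\,N_U(\bar y)\big].$$
Since $|p-U(x)|\le1$, convexity gives $\|F_p\|\le K$ for all $p\in[0,1]$.

If $E(x,\bar y)=0$, the two factors are independent and the expectation is zero. If $E(x,\bar y)=1$, then $N_U(\bar y)=1$ forces $U(x)=0$. Writing $d(\bar y)$ for the number of $x$ with $E(x,\bar y)=1$, we get
$$F_p(x,\bar y)=E(x,\bar y)\,p\,(1-p)^{d(\bar y)}.$$
So $F_p$ is a polynomial in $p$ of degree at most $\lambda+1$, and its derivative at $p=0$ is $E$.

Choose a linear functional $\Lambda$ of dual norm at most one with $\Lambda(E)=\|E\|$. The real polynomial $\Lambda(F_p)$ is bounded in absolute value by $K$ on $[0,1]$. Markov's inequality for polynomials states that such a polynomial of degree $r$ has derivative at most $2r^2K$ there. Evaluating at $p=0$ proves the lemma. □

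**Proof of Theorem 2.** We use induction on $k$, for all formulas and all $\gamma$ at once. For $k=1$ the norm is at most one.

Let $k\ge2$, and write $\varphi=\varphi(x;\bar y)$. For $X\subseteq V$, let $\varphi_X$ be its restriction to $X\times V^{k-1}$. When $|X|\ge2$, apply Lemma 4 and put
$$E^+=X(x)\wedge\varphi\wedge\neg\theta,\qquad E^-=X(x)\wedge\theta\wedge\neg\varphi.$$
Each of these has $O(n^\gamma)$ solutions $x$ for every $\bar y$. With $U$ as a color, the associated relations $N_U$ are defined by two fixed formulas with $k-1$ free variables. By induction they have norm $O(n^\gamma)$, uniformly in $X$ and $U$. Lemma 5 then shows that $\delta=E^+-E^-$ has norm $O(n^{3\gamma})$.

Let $X'$ contain one element of each class, and let $\pi:X\to X'$ map each element to the representative of its class. For $x\in X$ we have $\varphi=\theta+\delta$ and $\theta(x;\bar y)=\theta(\pi x;\bar y)$. Hence
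$$\varphi(x;\bar y)=\varphi(\pi x;\bar y)+\delta(x,\bar y)-\delta(\pi x,\bar y),$$
and so $\|\varphi_X\|\le\|\varphi_{X'}\|+O(n^{3\gamma})$.

Start from $X=V$. Every step uses the same formulas with a fresh choice of the additional colors, so the implied constant does not change. After at most $\log_2n$ steps, $X$ is a single individual. Marking that individual by a color turns $\varphi_X$ into a formula with $k-1$ free variables, which has norm $O(n^\gamma)$. Thus $\|\varphi\|=O(n^{3\gamma}\log n)$. Since $\gamma$ was arbitrary, the theorem follows. □

### 4.4 Discussion

The structure theorem has an unconditional converse, so the projective norm characterizes monadic dependence on hereditary classes.

**Corollary 1** *Let $\mathcal C$ be hereditary. If $\mathcal C$ is monadically dependent, every formula has projective norm at most $n^{o(1)}$ on its colorings. Otherwise, some formula with two free variables has norm $\Omega(\sqrt n)$ on colorings of arbitrarily large members.*

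**Proof.** The first statement is Theorem 2. For the second, take the grid of Lemma 1 with $g$ a power of two, and store a $g\times g$ Hadamard matrix $H$ in a color, as in Section 3.3. The sign matrix $F(c_{ij},c_{i'j'})=H(i,i')H(j,j')$ is definable, and is a Hadamard matrix of order $g^2$. Its inner product with any product of two $[-1,1]$-valued functions is at most $g^3$ in absolute value, while $\langle F,F\rangle=g^4$. Hence $\|F\|\ge g=\Omega(\sqrt n)$. □

Theorem 1(c) rules out arbitrary binary open predicates, but some binary open components are harmless. Suppose that the facts come from a nowhere dense class of graphs. Suppose also that an open clause with head $P(x,y)$ has the closed literal Edge$(x,y)$ in its body. Only its revisions on edges matter. Subdividing each edge twice turns ordered edges into individuals and leaves the class nowhere dense. These revisions then become colors, so Theorems 2 and 3 give the same rate as before.

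Finally, PREDICT reads neither the clauses nor the facts. It uses the theory only through the bound $K$. Knowledge of a particular theory can certainly help, but under Assumption X it cannot improve the exponent for all monadic theories.

## 5. Conclusions

We have given two conditions under which first-order theory patching converges in polynomial time from a vanishing fraction of the possible examples. The open components should be monadic, and the facts should come from a monadically dependent class. Then about the square root of the example space suffices to predict as well as the best patch, whatever the quantifiers and negations in the theory. For hereditary classes, Assumption P implies that neither condition can be dropped from a guarantee covering all theories. Assumption X implies that the square root cannot be improved when labels may be noisy.

Several questions remain. Our classification is of classes of facts, and does not give the best exponent for each individual theory. For $k\ge3$, the lower bound of $k/2$ uses noise, and we have not proved it for noiseless labels. Lastly, under Assumption P, choosing examples does not help on hereditary classes that fail to be monadically dependent. We do not know whether it lowers the exponent to one on those that are.
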